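# Two Robots Can Learn Unlabeled Directed Graphs Even If They Are Moved Every Night

Claude

*Autonomous unpublished manuscript*

## Abstract

Two robots explore a strongly-connected directed graph with $n$ indistinguishable nodes and diameter $D$, sensing only whether they are at the same node. After every $H$ steps, an adversary picks them up and sets them down together at a node of its choice. We ask how large $H$ must be for the robots to map the graph. We give a randomized polynomial-time algorithm that knows neither $n$ nor $D$ and succeeds whenever $H\ge (D+1)(\log_2 n+2)$. For $10\log_2 n\le D\le n/2$, no algorithm of any running time succeeds when $H<(D-8\log_2 n)\log_2(n/D)$. The threshold is therefore $(1+o(1))D\log_2 n$ when $\log n\ll D\le n^{o(1)}$. For $k$ robots it is $\Theta(D+(D\log n)/k)$ whenever $10\log_2 n\le D\le n^{1-\epsilon}$. Finally, there are graphs on which two robots need only $H=O(\log^3 n)$, while one robot with unlimited pebbles and knowledge of $n$ needs $H=\Omega(n/\log^2 n)$ to finish in polynomial time.

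## 1 Introduction

Two robots are sent to map a city of one-way streets that has no street signs. Each night a truck collects them and unloads them at some intersection. They do not know which one, and the driver would like them to fail. A day is far too short to see the whole city, and nothing tells the robots how today's streets fit together with yesterday's. Can they still draw an exact map?

Without the truck, this is the problem solved by Bender and Slonim [BS95]. Their two robots learn any strongly-connected directed graph with $n$ nodes and outdegree $d$ during one uninterrupted expedition of $O(d^2n^5)$ steps. We ask how long the robots must be left undisturbed. We divide time into *days* of $H$ steps and let an adversary choose each day's starting node.

We show that days of $(D+1)(\log n+2)$ steps are enough, where $D$ is the diameter and logarithms are base 2. The number of days and the computation are polynomial, and the robots need not know $n$ or $D$. On a graph of logarithmic diameter, they assemble the entire map from trips of $O(\log^2 n)$ steps.

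The bound cannot be improved in general. It is optimal up to a constant factor when $10\log n\le D\le n^{1-\epsilon}$. Even its leading constant is optimal when $D/\log n\to\infty$ and $D=n^{o(1)}$. Below the threshold, no number of days suffices. We also prove matching bounds, up to constant factors, for teams of every size.

Our model gives the robots one advantage over those of [BS95]: the adversary reunites them, so they can afford to take different roads. Taking different roads is essential. Robots that follow a common path, as in the lead-lag strategies of [BS95], need days of nearly linear length to finish in polynomial time, even on graphs of polylogarithmic diameter. The same holds for one robot with any number of pebbles.

### 1.1 Related Work

Bender and Slonim [BS95] first solve their problem with a reset to a fixed node. Following Rivest and Schapire [RS93], they then replace the reset by a homing sequence, whose output identifies the node at which it ends. An experiment that begins with a homing sequence can start anywhere, but the sequence must fit into a day. Theirs has length $O(dn^3)$, and Section 6.2 shows that length $\Omega(n)$ can be necessary even when $D\le\log n$.

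Bender and Slonim also conjectured that a constant number of pebbles cannot replace the second robot, even when $n$ is known. Bender, Fernández, Ron, Sahai, and Vadhan [BF+02] refuted this. One pebble suffices given a bound on $n$, and $\Theta(\log\log n)$ pebbles are necessary and sufficient otherwise. Section 6.1 shows that a separation of the conjectured kind does hold when days are short.

Short trips appear in several other models. In piecemeal learning [BRS95], the robot recognizes nodes and always returns to the same base. In shotgun assembly [MR19], a graph is reconstructed from neighborhoods of unknown location, but each neighborhood is seen in full. In latent Markov decision processes, each episode draws a hidden context. There, learning can require a number of episodes exponential in the number of contexts [KE+21]. Our problem has $n$ contexts, one per starting node, and they are chosen adversarially. The expression $D\log(n/D)$ in our lower bound also governs a different quantity, the depth at which views in anonymous networks become distinct [Hen14, DKP15].

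We borrow several ideas. Any set of $n$ distinct binary vectors has a member that is singled out by at most $\log n$ coordinates. Wigderson and Yehudayoff [WY12] build on this fact in their quasi-polynomial algorithm for population recovery. Goldreich and Ron [GR00] use collisions of walks to estimate Euclidean norms. Extending words until their linear span closes is familiar from Tzeng [Tze92], and spanning sets with bounded coefficients from Awerbuch and Kleinberg [AK04]. Efroni *et al.* [EM+22] build covering sets of paths level by level from an essentially fixed starting state. Our lower bound uses the folklore fact that even-weight and odd-weight vectors look alike on any proper subset of the coordinates.

### 1.2 Strategy of the Algorithm

Suppose the robots start at $u$, and one follows a path $x$ while the other follows $y$. They learn whether $x$ and $y$ lead from $u$ to the same node. If $u$ never changed, these comparisons would suffice for a breadth-first search. Since it changes, the same comparison may give different answers on different days.

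We use each such disagreement to divide the nodes into two classes. After at most $\log n$ nested divisions, some class answers consistently, and the search can be run within that class. Each division adds about $D$ steps to the day.

The difficulty is that the adversary need never start the robots in the consistent class. We therefore first learn a *steering set*, a short list of paths that contains a route from every node to every node. After following a random path from the list, the robots have a noticeable chance of being at any given node, whatever the adversary does.

The steering set must be learned before any of the map is known. Random paths will not do, since reaching a node may require opening a combination lock. Nor can we simply discard duplicate paths, since which paths are duplicates depends on the starting node. Instead we regard each path as a matrix. Meeting frequencies are inner products of these matrices, so the robots can detect linear dependence among matrices that they cannot see.

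## 2 Preliminaries

The unknown graph $G$ is strongly connected and has node set $V$, with $|V|=n\ge2$. The edges leaving each node are labeled by $\Sigma=\{0,\dots,d-1\}$, one edge per label. A *path* is a word over $\Sigma$, and $\Lambda$ is the empty path. We write $u\cdot x$ for the node reached by following $x$ from $u$, and $u\cdot L=\{u\cdot x:x\in L\}$. The diameter $D$ is the largest distance from one node to another. To *learn* $G$ is to output a graph isomorphic to it, with edge labels preserved.

As in [BS95], the robots are called Lewis and Clark. In one step, each robot crosses an edge or rests. They then observe $T$ if they are together and $S$ if they are separate. They know $d$, and they share their memory and their coin flips.

Each *day* has at most $H$ steps and begins with both robots at a node chosen by the adversary. The adversary knows $G$, the algorithm, and all coin flips of earlier days. It does not know the coin flips of the coming day. Section 6.2 shows that this restriction is necessary.

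**Definition:** A set $L$ of paths is a *steering set* if $u\cdot L=V$ for every $u\in V$.

## 3 Measuring with Filters

**Definitions:** A *test* is a triple $(x,y,\sigma)$, where $x,y$ are paths and $\sigma\in\{T,S\}$. Its length is $\max(|x|,|y|)$. A *filter* is a sequence of tests
$$F=(x_1,y_1,\sigma_1)\circ\cdots\circ(x_j,y_j,\sigma_j),$$
and its length is the sum of their lengths. Given a node $v$, let $v_0=v$ and $v_i=v_{i-1}\cdot x_i$. We say that $v$ *passes* $F$ if, for every $i$,
$$v_{i-1}\cdot x_i=v_{i-1}\cdot y_i\iff\sigma_i=T.$$
We write $v\cdot F$ for $v_j$. Every node passes the empty filter.

The robots cannot run a filter directly, because a successful $S$-test leaves them apart. They can, however, run it in expectation. The indicator that two paths separate is one minus the indicator that they meet, so an $S$-test is the difference between skipping the test and running it as a $T$-test.

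The following procedure measures a set $\mathcal F$ of filters in this way. It interleaves the filters at random, so that the adversary cannot treat them differently. Throughout, $\delta$ is the allowed probability of failure.

```
Estimate(L, 𝓕, η):                        { the c-th call to this procedure }
  s := the largest number of S-tests in a filter of 𝓕
  R := 2^s |L| |𝓕|
  N := ⌈ 8 (R/η)² ln(4c²|𝓕|/δ) ⌉
  on each of the next N days              { all scores default to 0 }
      choose z ∈ L and F ∈ 𝓕 uniformly and independently
      mark every T-test of F
      mark each S-test of F independently with probability 1/2
      both robots follow z
      for each test (x, y, σ) of F in order
          if the test is marked
              then Lewis follows x while Clark follows y
                   if they finish apart then end the day
              else both robots follow x
      F scores (−1)^a 2^b |L| |𝓕|         { F has b S-tests, a of them marked }
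  return the average score est(F) of each F ∈ 𝓕
```

**Definitions:** Let $u_1,\dots,u_N$ be the starting nodes during one call. The *weight* of a node $v$ in that call is
$$\omega(v)=\frac1N\sum_{t=1}^N\bigl|\{z\in L:u_t\cdot z=v\}\bigr|.$$
The weight $\omega(F)$ of a filter is the total weight of the nodes that pass it. The call is *accurate* if $|est(F)-\omega(F)|\le\eta$ for all $F\in\mathcal F$.

Weights may change from one call to the next. If $L$ is a steering set, however, then every node has weight at least 1 in every call.

**Lemma 1** *If no day is cut short, then with probability at least $1-\delta$ every call to* **Estimate** *is accurate.*

**Proof:** Condition on the history before day $t$ and on $u_t$. Suppose $z$ and $F$ are chosen, and let $v=u_t\cdot z$. Let $e_i$ be 1 if $v_{i-1}\cdot x_i=v_{i-1}\cdot y_i$, and 0 otherwise. Lewis follows $x_1x_2\cdots$ regardless of the marks, so the robots complete the loop exactly when $e_i=1$ for every marked test.

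Let $I$ be the set of $S$-tests of $F$. Averaged over the marks, the score is $|L||\mathcal F|$ times
$$\prod_{i\notin I}e_i\sum_{J\subseteq I}(-1)^{|J|}\prod_{i\in J}e_i=\prod_{i\notin I}e_i\prod_{i\in I}(1-e_i).$$
The right side is the indicator that $v$ passes $F$. Averaging also over the choice of path and filter, the expected score of a fixed $F$ on day $t$ is the number of $z\in L$ for which $u_t\cdot z$ passes $F$. The average of these conditional expectations over the $N$ days is $\omega(F)$.

Each score differs from its conditional expectation by at most $2R$. By Azuma's inequality and a union bound, the $c$th call is inaccurate with probability at most
$$2|\mathcal F|\,e^{-N\eta^2/(8R^2)}\le\frac{\delta}{2c^2}.$$
These bounds sum to less than $\delta$. □

From here through Lemma 6, we assume that all calls are accurate.

## 4 Using a Steering Set to Learn

Procedure **Grow-Map** attempts a breadth-first search from the nodes $v\cdot F$, where $v$ passes $F$. It stops if it finds a comparison on which those nodes disagree. Procedure **Learn-with-Steering** then tries both answers, exploring filters with fewer tests first.

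The parameter $\Delta$ is a guess at the diameter. Because the guess may be wrong, we make sure that the procedures never output an incorrect map, even when $L$ is not a steering set.

```
Grow-Map(F, L, Δ):
1   W := {Λ}                               { one path to each known node }
2   repeat
3       X := W ∪ WΣ;   η := 1/(8|X|²)
4       Estimate(L, {F} ∪ {F∘(x,y,σ) : x,y ∈ X, σ ∈ {T,S}}, η)
5       if est(F∘(x,y,T)) > η and est(F∘(x,y,S)) > η for some x,y ∈ X
            then return SPLIT(x,y)
6       if est(F) < 1/2 then return FAIL
7       write x ~ y when est(F∘(x,y,T)) > η
8       if x ~ y for distinct x,y ∈ W then return FAIL
9       if every w ∈ WΣ satisfies w ~ y for some y ∈ W
            then return the map on W with an edge ⟨x,a,y⟩ whenever xa ~ y
10      w := a shortest path in WΣ with no such y
11      if |w| > Δ then return FAIL else add w to W
```

```
Learn-with-Steering(L, Δ):
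  Q := a first-in first-out queue holding the empty filter
  repeat
      remove the first filter F from Q
      result := Grow-Map(F, L, Δ)
      if result = SPLIT(x,y)
          then append F∘(x,y,T) and F∘(x,y,S) to Q
          else return result
```

**Lemma 2** *For any $L$ and $\Delta$,* **Grow-Map** *halts within $n$ iterations. Any map it returns is isomorphic to $G$. If it returns* SPLIT$(x,y)$*, then each of $F\circ(x,y,T)$ and $F\circ(x,y,S)$ is passed by some node.*

**Proof:** A filter whose estimate exceeds $\eta$ has positive weight, which proves the last claim.

Suppose an iteration reaches line 7. Say that a node $v$ passing $F$ *dissents* on $(x,y)$ if the truth of $(v\cdot F)\cdot x=(v\cdot F)\cdot y$ differs from that of $x\sim y$. The dissenters on $(x,y)$ are exactly the nodes passing one of the two extensions of $F$ by this pair. By lines 5 and 7, that extension has estimate at most $\eta$, and hence weight at most $2\eta$.

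The dissenters on all pairs therefore have total weight at most $2\eta|X|^2=1/4$. Since $\omega(F)\ge1/2-\eta>1/4$, some $v$ passes $F$ and never dissents. For $u=v\cdot F$,
$$x\sim y\iff u\cdot x=u\cdot y\qquad\text{for all }x,y\in X.\tag{1}$$

If the iteration gets past line 8, then $x\mapsto u\cdot x$ is injective on $W$. If line 9 returns, then $u\cdot W$ is closed under outgoing edges and so equals $V$. By (1), the injection is then an isomorphism from the returned map to $G$. If instead line 11 adds a path, then $x\mapsto u\cdot x$ is injective on the enlarged set. Thus $|W|$ never exceeds $n$. □

**Lemma 3** *If $L$ is a steering set, $\Delta\ge D$, and some node passes $F$, then* **Grow-Map** *does not return* FAIL.

**Proof:** Fix a node $v$ passing $F$, and let $u=v\cdot F$. Every node has weight at least 1, so every measured filter that $v$ passes has estimate at least $1-\eta>1/2$. Hence line 6 does not fail. Moreover, whenever line 5 finds no split, (1) holds for this same node $u$.

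We show by induction that the paths in $W$ are shortest paths from $u$ to distinct nodes. This rules out failure at line 8.

Suppose line 10 is reached. Let $t\le D$ be the distance from $u$ to a nearest node outside $u\cdot W$. Its predecessor on a shortest path is $u\cdot x$ for some $x\in W$ of length $t-1$. Thus line 10 chooses a path with $|w|\le t$. Since $u\cdot w\notin u\cdot W$, the path $w$ is a shortest path to a new node. Also $|w|\le\Delta$, so line 11 does not fail. □

**Theorem 4** *Suppose the paths in $L$ have length at most $\Delta$. Then* **Learn-with-Steering** *runs in time polynomial in $n$, $d$, $\Delta$, $|L|$, and $\log(1/\delta)$, and it uses at most $\Delta+(\Delta+1)(\log n+1)$ steps per day. It returns either a graph isomorphic to $G$ or* FAIL*. If $L$ is a steering set and $\Delta\ge D$, it does not return* FAIL.

**Proof:** By Lemma 2, a split partitions the nodes passing $F$ into two nonempty sets. The filters in the queue therefore partition $V$ into nonempty sets, and there are at most $n-1$ splits.

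When a filter with $j$ tests is removed from the queue, all filters with fewer tests have been split. Thus $2^j$ filters with $j$ tests have been created. They are passed by disjoint nonempty sets of nodes, so $j\le\log n$.

Every measured filter consequently has at most $\log n+1$ tests, each of length at most $\Delta+1$. Adding the initial path from $L$ gives the bound on the day. It also follows that $2^s\le2n$ in **Estimate**, so each of the at most $n^2$ calls takes polynomially many days. The claims about the output follow from Lemmas 2 and 3. □

## 5 Learning a Steering Set

For a path $x$, let $M_x$ be the $V\times V$ matrix with $M_x(u,v)=1$ if $u\cdot x=v$, and $M_x(u,v)=0$ otherwise. The weights of a call to **Estimate** define a bilinear form
$$\langle A,B\rangle=\sum_{u\in V}\omega(u)\sum_{v\in V}A(u,v)B(u,v).$$
The quantity $\langle M_x,M_y\rangle$ is exactly the weight of the one-test filter $(x,y,T)$, so the robots can measure it.

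```
Build-Steering-Set(Δ):
  L := {Λ}
  repeat
      p := |L|;   η := 1/(8dp³)
      C := {xa : x ∈ L, |x| < Δ, a ∈ Σ}              { candidate paths }
      Estimate(L, {(x,y,T) : x,y ∈ L ∪ C}, η)
      K(x,y) := est((x,y,T)) for all x,y ∈ L ∪ C
      if every path in C is explained
          then return L
          else add one unexplained path of C to L
```

**Definition:** Let $L_t$ be the set of paths in $L$ of length $t$. A candidate $w$ of length $t$ is *explained* if there are real numbers $\alpha_y\in[-1,1]$, for $y\in L_t$, such that
$$\Bigl|K(w,z)-\sum_{y\in L_t}\alpha_yK(y,z)\Bigr|\le p\eta\qquad\text{for all }z\in L_t\cup\{w\}.\tag{2}$$

Deciding whether $w$ is explained is a linear program of polynomial size. Since $\Lambda\in L$ and $t\ge1$, we have $|L_t|+1\le p$. Replacing the estimates in (2) by their true values therefore changes the left side by at most $p\eta$.

**Lemma 5** **Build-Steering-Set** *halts with $|L|=O(\Delta n^2\log n)$.*

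**Proof:** Suppose $M_w=\sum_{y\in L_t}\alpha_yM_y$ with all $\alpha_y\in\{-1,0,1\}$. Whatever the weights are, the true value of the left side of (2) is zero, so $w$ is explained. In particular, no path is added twice.

Now suppose two distinct subsets of $L_t$ have the same sum of matrices. Cancel their common members, and let $w$ be the remaining path that was added last. Then $M_w$ is a $\{-1,0,1\}$-combination of the matrices of earlier paths in $L_t$, so $w$ would not have been added.

Thus all $2^{|L_t|}$ subset sums are distinct. Each is an $n\times n$ matrix with entries in $\{0,\dots,|L_t|\}$, so
$$2^{|L_t|}\le(|L_t|+1)^{n^2}.$$
Hence $|L_t|=O(n^2\log n)$ for each $t\le\Delta$. □

The stopping rule appears to say something only about nodes of large weight. However, the measurements are taken after following a path from $L$ itself. The next proof uses this to extend the guarantee to every node.

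**Lemma 6** *If $\Delta\ge D$, then* **Build-Steering-Set** *returns a steering set.*

**Proof:** Consider the last call to **Estimate**. Let $w\in C$ have length $t$, take coefficients satisfying (2), and put
$$A=M_w-\sum_{y\in L_t}\alpha_yM_y.$$
Then $|\langle A,M_z\rangle|\le2p\eta$ for every $z\in L_t\cup\{w\}$. Expanding the second argument gives $\langle A,A\rangle\le2p^2\eta$.

Call a node $u$ *bad for $w$* if $u\cdot w\notin u\cdot L_t$. For such a node $A(u,u\cdot w)=1$, so $u$ contributes at least $\omega(u)$ to $\langle A,A\rangle$. Call a node *bad* if it is bad for some candidate. There are at most $dp$ candidates, so the bad nodes have total weight at most
$$2dp^3\eta=1/4.$$

If $u$ is not bad, then $u\cdot(L_{t-1}\Sigma)\subseteq u\cdot L_t$ for $1\le t\le\Delta$. By induction, $u\cdot L_t$ contains every node reachable from $u$ in exactly $t$ steps. Since $\Delta\ge D$, it follows that $u\cdot L=V$.

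It remains to show that no node is bad. Because $\Lambda\in L$, the weight of a node is at least the fraction of days that start there. So at least $3/4$ of the days start at nodes that are not bad. From each such start, $L$ contains a path to every node. Hence *every* node has weight at least $3/4$. The bad nodes weigh at most $1/4$ in total, so there are none. □

The complete algorithm tries each diameter in turn.

```
Learn-by-Day():
  for Δ := 1, 2, 3, ...
      L := Build-Steering-Set(Δ)
      result := Learn-with-Steering(L, Δ)
      if result ≠ FAIL then return result
```

**Theorem 7** *Suppose $H\ge(D+1)(\log n+2)$. Against every adversary, with probability at least $1-\delta$,* **Learn-by-Day** *outputs a graph isomorphic to $G$ using a number of days and an amount of computation polynomial in $n$, $d$, and $\log(1/\delta)$.*

**Proof:** First let the days be unlimited in length. By Lemma 1, with probability at least $1-\delta$ all calls are accurate. In that event, Theorem 4 shows that any output is correct. Together with Lemma 6, it also shows that the algorithm halts with $\Delta\le D<n$. Lemma 5 and Theorem 4 give the polynomial bounds.

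**Build-Steering-Set** uses at most $2D$ steps per day, and **Learn-with-Steering** uses at most $D+(D+1)(\log n+1)$. Both are at most $H$. On this event, therefore, limiting the days to $H$ steps does not change the execution. □

### 5.1 Larger Teams

A team of $k$ robots observes after each step which of its members are together. Such a team can run several tests at once.

**Theorem 8** *Given an upper bound $\Delta\ge D$, a team of $k\ge3$ robots can learn $G$ with probability at least $1-\delta$, in time polynomial in $n$, $d$, $k$, $\Delta$, and $\log(1/\delta)$, using days of $O(\Delta+(\Delta\log n)/k)$ steps.*

**Proof:** Two of the robots first build a steering set $L$. We then replace tests by *round trips* $(x,y,\sigma,x',y')$, where $|x|,|y|\le\Delta+1$ and $x',y'\in L$. A node $v$ passes this round trip if it passes $(x,y,\sigma)$ and $v\cdot xx'=v\cdot yy'=v$. A filter is now a list of round trips, and $v\cdot F=v$.

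Let $m=\lfloor(k-1)/2\rfloor$. While one robot waits at $v$, $m$ pairs can check $m$ round trips in $2\Delta+1$ steps. If all succeed, the whole team is back at $v$. A list of $j$ round trips can thus be checked directly in $(2\Delta+1)\lceil j/m\rceil$ steps.

If some node passes the list, then a check made after a random path from $L$ succeeds with probability at least $1/|L|$. Otherwise it never succeeds. By repetition, the team can decide whether any node passes a given list, with exponentially small error.

Since $L$ is a steering set, every node has suitable return paths $x',y'\in L$ for every pair $x,y$. By trying all return paths, the team can therefore decide whether some node passing $F$ gives outcome $\sigma$ on $(x,y)$. If one does, the team also finds a round trip with this outcome that some node passing $F$ passes.

Now run the procedures of Section 4 with these exact answers in place of the conditions $est(\cdot)>\eta$, omitting line 6. In the absence of a split, (1) holds for every node passing $F$, so Lemmas 2 and 3 apply as before. A split yields two disjoint nonempty subsets of the nodes passing $F$, which is all that the counting in Theorem 4 requires. Each day takes at most $\Delta+(2\Delta+1)\lceil(\log n+1)/m\rceil$ steps. □

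## 6 Limitations of Shorter Days

We construct two graphs that differ in the parity of $r$ hidden bits. Reading one bit costs two robots a trip down a long corridor, and the adversary draws new bits every night.

**Definition:** Let $r\ge2$ and $\ell\ge2r$. For $b\in\{0,1\}$, the graph $P_b$ has one *track* for each $s\in\{0,1\}^r$ of parity $b$. Track $s$ consists of

- corridor nodes $(s,c_t)$ for $0\le t<\ell$, and
- nodes $(s,g_i)$, $(s,h_i)$, and $(s,f_i,a)$ for $1\le i\le r$ and $a\in\{0,s_i\}$.

Write $c_\ell=g_1$ and $g_{r+1}=c_0$. Let $s^{(t)}$ be $s$ with bits $1+(t\bmod(r-1))$ and $r$ flipped. The edges are as follows.

| node | edge 0 | edge 1 |
|---|---|---|
| $(s,c_t)$ | $(s,c_{t+1})$ | $(s^{(t)},c_{t+1})$ |
| $(s,g_i)$ | $(s,g_{i+1})$ | $(s,h_i)$ |
| $(s,h_i)$ | $(s,f_i,0)$ | $(s,f_i,s_i)$ |
| $(s,f_i,a)$ | $(s,c_0)$ | $(s,c_0)$ |

Thus the two edges out of $(s,h_i)$ lead to different nodes exactly when $s_i=1$. We call the second coordinate of a node its *place*.

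**Lemma 9** *The graphs $P_0$ and $P_1$ are not isomorphic. Each is strongly connected, has at most $2^{r-1}(\ell+4r)$ nodes, and has diameter at most $\ell+8r$.*

**Proof:** The node count is immediate. The nodes at place $c_0$ are exactly those of indegree greater than 2. For such a node $u=(s,c_0)$, the number of indices $i\in\{1,\dots,r\}$ with
$$u\cdot0^{\ell+i-1}10\ne u\cdot0^{\ell+i-1}11$$
is the number of ones in $s$. Its parity is $b$, so the graphs are not isomorphic.

The places form a strongly-connected graph $B$ with $\ell+3r$ nodes. Every cycle of $B$ traverses the whole corridor. By choosing labels on any $r-1$ consecutive corridor edges, a robot can move to any track. It therefore suffices to join any two places by a walk of length at most $\ell+8r$ that contains such a run of edges. If the target is at a place $f_i$, the last label selects its third coordinate.

Take a simple path between the two places. It has at most two runs of corridor edges and at most $3r$ other edges. If one run has at least $r-1$ edges, we are done. Otherwise the path has fewer than $5r$ edges, and we precede it by a simple cycle through its first place. That cycle has at most $\ell+3r$ edges and contains a run of at least $\ell/2\ge r$ corridor edges. □

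**Theorem 10** *Let $k\ge2$ and $10\log n\le D\le n/2$. There are two graphs of outdegree 2, with at most $n$ nodes and diameter at most $D$, with the following property. If*
$$H<(D-8\log n)\left\lceil\frac{2\log(n/D)}{k}\right\rceil,$$
*then every algorithm for $k$ robots fails on one of them with probability at least $1/2$, however many days it uses.*

**Proof:** Take $r=\lfloor\log(n/D)\rfloor+1$ and $\ell=D-8r$. Then $2\le r\le\log n$ and $\ell\ge2r$. By Lemma 9, $P_0$ and $P_1$ have the required size and diameter. The hypothesis gives $H<\ell\lceil2r/k\rceil$, and hence $k\lfloor H/\ell\rfloor<2r$.

Each morning, the adversary starts the robots at $(s,c_0)$ for a fresh, uniformly random $s$ of parity $b$. A robot that has followed a path $x$ is on a track $s\oplus m(x)$. Both the mask $m(x)$ and the robot's place depend only on $x$. Whether two robots are together is therefore determined by their paths, unless both are at the same place $f_i$. In that case it is determined by their paths and the single bit $s_i$.

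Fix the earlier history and today's coin flips. The day's observations can be generated by a decision tree, the same for both graphs, that reads $s_i$ only when two robots are at place $f_i$. Each robot arrives at the places $f_1,\dots,f_r$ at most $\lfloor H/\ell\rfloor$ times in total, and each distinct bit read requires two arrivals. So the tree reads fewer than $r$ bits.

Any $r-1$ bits of $s$ are independent and uniform under either parity. Each leaf of the tree thus has the same probability in $P_0$ and $P_1$. By induction on the days, the algorithm's output has the same distribution in both graphs, and no output is correct for both. □

Theorems 7, 8, and 10 together determine the threshold.

**Corollary 11** *Let $H_k(n,D)$ be the shortest day with which $k\ge2$ robots can learn, with probability at least $2/3$, every strongly-connected graph of outdegree 2 with at most $n$ nodes and diameter at most $D$. For fixed $\epsilon>0$ and $10\log n\le D\le n^{1-\epsilon}$,*
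$$H_k(n,D)=\Theta\Bigl(D+\frac{D\log n}{k}\Bigr).$$
*If $D/\log n\to\infty$ and $D=n^{o(1)}$, then $H_2(n,D)=(1+o(1))D\log n$. The upper bounds are achieved in polynomial time.*

### 6.1 Limitations of Pebbles and Lead-Lag Strategies

A *tracking robot* is a single robot that is told, after each move, whether and when it has visited its current node earlier that day. It can simulate a robot with any number of distinguishable pebbles that are collected each night. It can also simulate any team whose members follow one common path at different speeds.

The construction below uses the combination locks discussed in [BS95], arranged so that a wrong turn closes no short cycle.

**Theorem 12** *Let $q\ge1$ and $m=2^j>q+1$. There is a family of strongly-connected graphs with outdegree 2, exactly $m(q+1)-1$ nodes, and diameter at most $2(q+j)$, with the following property. If $H<m$, then a tracking robot learns a uniformly random member within $N$ days with probability at most $(NH+1)/2^q$.*

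**Proof:** For each combination $\kappa\in\{0,1\}^q$, form a graph with nodes $(t,i)$, where $t\in\mathbb Z_m$ and $0\le i<q$. Add a complete binary tree of depth $j$, directed away from its root $\rho$, whose leaves are the nodes $(t,0)$. From $(t,i)$, the edge labeled $\kappa_{i+1}$ leads to $(t+1,i+1)$ if $i<q-1$, and to $\rho$ if $i=q-1$. The other edge leads to $(t+1,0)$.

Every node reaches $\rho$ within $q+j$ steps and is reached from $\rho$ within $q+j$ steps. The root is the only node of indegree $m$, and $\kappa$ is the only path of length $q$ from $\rho\cdot0^j$ to $\rho$. Hence different combinations give non-isomorphic graphs.

Start the robot at $(0,0)$ every day. Until it reaches $\rho$, each move increases the first coordinate by one. Since $H<m$, it repeats no node during that time. To reach $\rho$, it must follow a path containing $\kappa$ as a consecutive subword.

Fix the robot's coin flips, and consider the execution in which it is always told that its node is new. In $N$ days, its paths contain at most $NH$ subwords of length $q$. If $\kappa$ is not among them, this execution is the real one. Its output is correct for at most one such $\kappa$. □

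Take $q=j^2$, so that $D=O(\log^2n)$. By Theorem 7, two robots learn these graphs in polynomial time with days of $O(\log^3n)$ steps. A tracking robot, even one that knows $n$, needs either days of $\Omega(n/\log^2n)$ steps or $n^{\Omega(\log n)}$ days.

### 6.2 Limitations of Homing Sequences and Deterministic Robots

Recall from [BS95] that the output of a two-robot homing sequence determines the final node up to an automorphism of the graph.

**Theorem 13** *Let $n=2^r$ and $4H+5\le n$. There are two $n$-node graphs of diameter at most $\log n$ that no deterministic two-robot algorithm can distinguish with days of $H$ steps. One of them has no two-robot homing sequence of length at most $H$, even an adaptive one.*

**Proof:** Let $G$ have node set $\{0,1\}^r$. For $1\le i\le r$, label $i$ flips bit $i$, and label 0 is a self-loop. Obtain $G'$ by making label 0 exchange two nodes $v$ and $v'$.

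Fix a deterministic, possibly adaptive plan for one day. In $G$ it produces the same observations from every start $u$. The robots visit a set $u\oplus B$, where $B$ does not depend on $u$ and $|B|\le2H+1$. At most $4H+2$ choices of $u$ put $v$ or $v'$ in this set. From every other start, the plan runs identically in $G'$ and $G$. Against a deterministic algorithm, the adversary can choose such a start every day.

At least three such starts exist. In $G'$ they give the same observations and leave Lewis at three different nodes. An automorphism of $G'$ is determined by the image of $v$, which must be $v$ or $v'$. So the three nodes cannot all be equivalent, and the plan is not a homing sequence. □

## 7 Conclusions and Open Problems

Two robots can map a graph using trips that are far too short for them to find out reliably where they are. For diameters between $10\log n$ and $n^{1-\epsilon}$, the trips must have length $\Theta(D\log n)$.

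Our bounds do not match when $D=n^{1-o(1)}$. In terms of $n$ alone, the shortest sufficient day lies between $\Omega(n)$ and $O(n\log n)$. We conjecture that $O(D\log(2n/D))$ steps always suffice.

Theorem 12 leaves open whether lead-lag strategies can learn in polynomial time with days of nearly linear length. Finally, the polynomial bounding our number of days has high degree, and we have not tried to reduce it. It would be interesting to determine how the number of days trades off against their length.
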